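\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6.6in,9in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pl}{\mathcal{P}_\ell}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sharp residual-based risk estimates for statistical\\ Proper Orthogonal Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The projection error of a reduced basis computed by Proper Orthogonal Decomposition (POD) from $N$ random snapshots, or $N$ random trajectories, is studied. Available estimates of this error involve the size of the full state, a spectral gap, or light tails. The first two can be very unfavourable for systems that admit an accurate reduction, and the last is hard to verify for nonlinear dynamics.

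We prove that the expected risk of a basis of size $\ell$ exceeds the expected sum of the truncated eigenvalues by at most $2\sqrt{(\ell+1)/N}$ times the $L^2$ norm of the squared projection error itself. Only finite fourth moments are needed, and the constant $2$ is optimal. We also prove an exponential estimate that needs no moments at all. For every distribution, the empirical risks of all $\ell$-dimensional subspaces dominate their risks under one reweighted distribution, whose Hellinger distance from the original is at most $(\sqrt{\ell+1}+\sqrt{\log(2/\delta)})/\sqrt N$ with probability $1-\delta$. The proofs use a potential built from a hyperbolic polynomial of degree $\ell+1$.
\end{abstract}

\section{Introduction}

Feedback synthesis for a discretized PDE usually becomes feasible only after the state $y\in\R^d$ has been projected onto a subspace of dimension $\ell\ll d$. The statistical POD method of Dolgov, Kalise and Saluzzi \cite{DKS} learns this subspace from random realizations of the controlled system. Since each realization costs a full optimal control solve, one needs to know how well a basis learned from few samples represents unseen states.

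Let $\lambda_j$ and $\lambda_j^*$ be the eigenvalues, in decreasing order, of the empirical Gramian $G$ of $N$ independent snapshots and of $G^*=\E[yy^\top]$. Let $P^\ell$ project onto $\ell$ leading eigenvectors of $G$. Assuming $\mathrm{Var}[y_iy_j]\le C^2$ for all $i,j$, Proposition~1 of \cite{DKS} gives
\begin{equation}\label{eq:DKS}
\E\|y-P^\ell y\|_2^2\le\sum_{j>\ell}\lambda_j^*+\frac{2d\ell C}{\sqrt N}
\le\E\sum_{j>\ell}\lambda_j+\frac{(d+\ell)dC}{\sqrt N},
\end{equation}
where we have made the average over the empirical eigenvalues explicit.

In statistics the same quantity is called the reconstruction error of Principal Component Analysis. Under the assumption of \cite{DKS}, an inequality of Rei\ss{} and Wahl \cite[Proposition~2.2]{RW} already improves \eqref{eq:DKS} to
\begin{equation}\label{eq:RW}
\E\|y-P^\ell y\|_2^2-\sum_{j>\ell}\lambda_j^*\le
\min\left\{\sqrt{\frac{2\ell V}{N}},\ \frac{2V}{N(\lambda_\ell^*-\lambda_{\ell+1}^*)}\right\},
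\end{equation}
with $V=\E\|yy^\top-G^*\|_F^2\le d^2C^2$. El Hanchi, Erdogdu and Maddison \cite{EEM} obtained an asymptotically tight bound of order $1/N$, which applies once $N$ exceeds a threshold depending on the spectral gap. More is known for restricted distributions. Bounded data were treated in \cite{STWCK,BBZ} and, with empirical constants, in \cite{MR}. For sub-Gaussian data and under conditions on the spectrum, the error can be bounded by a multiple of the truncated eigenvalues \cite{RW,MW}. Gaussian lower bounds are given in \cite{Wahl}, and expansions for a separated leading block under eighth moment conditions in \cite{DLH}.

However, \eqref{eq:DKS} and \eqref{eq:RW} charge for the fluctuations of the whole state, including the energetic modes that the basis captures almost perfectly. If $\lambda_j^*=e^{-j}$ and $V$ is of order one, the right-hand side of \eqref{eq:RW} falls to the level of the truncated eigenvalues only when $N\gtrsim e^{2\ell}$.

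We show that only the part of the state missed by the basis has to be paid for. Our main result, Proposition~\ref{prop:main}, gives
\begin{equation}\label{eq:intro}
\E\|y-P^\ell y\|_2^2\le\E\sum_{j>\ell}\lambda_j+2\sqrt{\frac{\ell+1}{N}}\,\Big(\E\|y-P^\ell y\|_2^4\Big)^{1/2}
\end{equation}
for all $N$, all $\ell<d$ and all distributions with finite fourth moments. Since $\E\sum_{j>\ell}\lambda_j\le\sum_{j>\ell}\lambda_j^*$, this addresses both inequalities in \eqref{eq:DKS}, and the constant $2$ is optimal for both. The last term of \eqref{eq:intro} never exceeds $2\sqrt3$ times the gap-free term of \eqref{eq:RW}, and it can stay bounded while both terms of \eqref{eq:RW} diverge. For a fixed distribution with a spectral gap and $N\to\infty$, the bounds of order $1/N$ remain better.

Our second result, Proposition~\ref{prop:exp}, removes the moment assumption and replaces the expectation by an exponential tail. In particular, it bounds the fraction of poorly approximated unseen states using the computed singular values alone, with no unknown constant.

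Several ideas behind these results come from earlier work. Normalizing by the $L^2$ norm of the loss is standard in relative deviation bounds \cite{CGM}, although the capacity in those bounds grows with $d$ for our problem. Lower bounds on a Gramian are known to need few moments \cite{SV,Yaskov,Oliveira,Zhiv}; these results depend on the dimension or on an effective rank, and on constants that are uniform over directions. Our potential is inspired by the barrier method \cite{BSS,SV}, by its extensions to hyperbolic polynomials \cite{Branden,Saunderson}, and by the determinantal supermartingales of self-normalized inequalities \cite{APS}. Elementary symmetric polynomials appear in low-rank approximation through volume sampling \cite{DRVW}, and our exchange of one sample resembles the leave-one-out analysis of leverage scores \cite{Mourtada}. To our knowledge, the new ingredient is to maximize such a polynomial over reweightings of the distribution, and to compare the effects of adding and removing samples on the maximum.

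Section~\ref{sec:back} fixes the notation and recalls hyperbolic polynomials. Section~\ref{sec:pot} constructs the potential. The expected risk is estimated in Section~\ref{sec:risk}, and arbitrary distributions are treated in Section~\ref{sec:exp}. Section~\ref{sec:ex} shows that the estimates are sharp.

\section{Background}\label{sec:back}

\subsection{Statistical POD and its risk}

Let $x$ be a random input with law $\nu$, and let $A(x)\succeq0$ be a symmetric $d\times d$ matrix depending measurably on $x$. Given independent copies $x_1,\dots,x_N$ of $x$, set
$$
A_i=A(x_i),\qquad G=\frac1N\sum_{i=1}^NA_i,\qquad G^*=\int A\,d\nu,
$$
the last whenever it exists. Fix $0\le\ell<d$, and let $\Pl$ be the set of orthogonal projectors of rank $\ell$. The loss, the risk and the empirical risk of $P\in\Pl$ are
$$
r_P(x)=\tr\big((I-P)A(x)\big),\qquad R(P)=\int r_P\,d\nu,\qquad R_N(P)=\tr\big((I-P)G\big).
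$$
The POD projector $P^\ell$ is any measurable minimizer of $R_N$, so that $R_N(P^\ell)=\sum_{j>\ell}\lambda_j$. Likewise $\min_PR(P)=\sum_{j>\ell}\lambda_j^*$. We write $L^q$ for $L^q(\nu)$.

Two choices of $A$ are relevant for a controlled state $y(t;\mu)$ with random parameter $\mu$. Taking $x=(t,\mu)$ and $A=yy^\top$ gives $r_P=\|y-Py\|_2^2$, the setting of \eqref{eq:DKS}. Taking $x=\mu$ and $A=n_t^{-1}\sum_{j=1}^{n_t}y(t_j;\mu)y(t_j;\mu)^\top$ gives the offline algorithm of \cite{DKS}, which keeps $n_t$ dependent snapshots of each trajectory. Propositions~\ref{prop:main} and~\ref{prop:exp} cover both.

\subsection{Hyperbolic polynomials}

A real homogeneous polynomial $p$ is \emph{hyperbolic} with respect to $E$ if $p(E)>0$ and $z\mapsto p(X+zE)$ has only real zeros for every $X$. Its cone is $\Gamma=\{X:\ p(X+zE)>0\text{ for all }z\ge0\}$. The following classical result takes the place of eigenvalue perturbation theory in our analysis.

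\begin{theorem}[G\aa rding \cite{Garding}]\label{thm:G}
Let $p$ be hyperbolic of degree $k\ge1$ with respect to $E$. Then $\Gamma$ is an open convex cone, equal to the component of $\{p\neq0\}$ that contains $E$, and $p^{1/k}$ is concave on $\Gamma$. Moreover, $p$ is hyperbolic with respect to every $S\in\Gamma$, with the same cone.
\end{theorem}

From now on $k=\ell+1$, and $p(X)$ is the $k$th elementary symmetric polynomial of the eigenvalues of a symmetric $d\times d$ matrix $X$. Equivalently, it is the sum of the principal minors of order $k$ in any orthonormal basis. We have
$$
p(X+zI)=\frac1{(d-k)!}\,\partial_z^{\,d-k}\det(X+zI),
$$
so $p$ is hyperbolic with respect to $I$ by Rolle's theorem. Its cone $\Gamma$ contains all positive definite matrices, and $\log p$ is concave on $\Gamma$. Put $p_+=p$ on $\Gamma$ and $p_+=0$ elsewhere. This function is continuous, because $p$ vanishes on $\partial\Gamma$.

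\begin{lemma}\label{lem:p}
\emph{(a)} For symmetric $X$ and $Y\succeq0$, the function $\tau\mapsto p_+(X+\tau Y)$ is convex and nondecreasing on $\R$.

\emph{(b)} If $S\in\Gamma$, then $\tr((I-P)S)\ge0$ for every $P\in\Pl$.
\end{lemma}

\begin{proof}
(a) If the line misses $\Gamma$, the function is zero. Otherwise we may shift $\tau$ and assume $X\in\Gamma$. By Theorem~\ref{thm:G}, $p(Y+zX)=p(X)\prod_{j=1}^k(z+\rho_j)$ with real $\rho_j$. Since $Y\in\overline\Gamma$, we have $Y+zX\in\Gamma$ for all $z>0$, and so $\rho_j\ge0$. By homogeneity, $p(X+\tau Y+zX)=p(X)\prod_j(1+\tau\rho_j+z)$. Hence $X+\tau Y\in\Gamma$ exactly when all the numbers $1+\tau\rho_j$ are positive, and
$$
p_+(X+\tau Y)=p(X)\prod_{j=1}^k(1+\tau\rho_j)_+ .
$$
A product of nonnegative, nondecreasing, convex functions has the same three properties.

(b) Choose an orthonormal basis in which $P=\mathrm{diag}(I_\ell,0)$. The polynomial $z\mapsto p(S+zP)$ has degree at most $\ell$. Only the minors indexed by $\{1,\dots,\ell,j\}$ with $j>\ell$ contribute to the coefficient of $z^\ell$, which therefore equals $\sum_{j>\ell}S_{jj}=\tr((I-P)S)$. By (a) the polynomial is positive for all $z\ge0$, so this coefficient is nonnegative.
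\end{proof}

\section{A reweighting approach for the projection error}\label{sec:pot}

The empirical risk can underestimate the risk because some inputs are underrepresented in the sample. We measure this effect by how much $\nu$ must be reduced to remove the underestimation for all subspaces at once.

Let $\W$ be the set of measurable weights $0\le w\le1$, and let
$$
H(w)=\int(1-\sqrt w)^2\,d\nu
$$
be the squared Hellinger distance between $\nu$ and $w\nu$. We call $w\in\W$ \emph{admissible} for a matrix $M\succeq0$ if
$$
\int w\,r_P\,d\nu\le\tr\big((I-P)M\big)\qquad\text{for all }P\in\Pl,
$$
and we define the \emph{sampling defect}
\begin{equation}\label{eq:D}
D=\min\{H(w):\ w\text{ is admissible for }G\}.
\end{equation}
The set $\W$ is weakly compact in $L^2$. The functional $H$ is convex and continuous, hence weakly lower semicontinuous. So is $w\mapsto\int wr_P\,d\nu$, being a supremum of bounded linear functionals. As $w=0$ is admissible, the minimum in \eqref{eq:D} is attained. The same compactness shows that it is lower semicontinuous in $G$, so $D$ is measurable.

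In the rest of this section we assume that $\tr A$ is bounded. Let $G_w=\int wA\,d\nu$. For $m>0$ and symmetric $Z$, define the potential
\begin{equation}\label{eq:F}
F_m(Z)=\max_{w\in\W}\ e^{-mH(w)}\,p_+(Z-mG_w).
\end{equation}
The maximum is attained, because the objective is weakly upper semicontinuous. As a supremum of continuous functions, $F_m(Z)$ is Borel in $(m,Z)$. By Lemma~\ref{lem:p}(a),
\begin{equation}\label{eq:convex}
\tau\mapsto F_m(Z+\tau Y)\quad\text{is convex and nondecreasing whenever }Y\succeq0 .
\end{equation}

If $Z\succ0$, the choice $w=0$ shows that $F_m(Z)>0$. A maximizer $w$ then satisfies $S:=Z-mG_w\in\Gamma$. Let the linear functional $a$ be the derivative of $\log p$ at $S$. It is nonnegative on positive semidefinite matrices by Lemma~\ref{lem:p}(a). With the pair $(m,Z)$ we associate $w$, $a$ and
$$
h(x)=\frac{a(A(x))}{1+a(A(x))}\in[0,1),\qquad\alpha=\int h\,d\nu,\qquad\beta=\int h^2\,d\nu .
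$$

\begin{lemma}\label{lem:F}
Let $m>0$ and $Z\succ0$. The maximizer $w$ is admissible for $Z/m$, and
\begin{equation}\label{eq:opt}
w=(1-h)^2\ \text{ a.e.},\qquad H(w)=\beta,\qquad a(Z)=k+m(\alpha-\beta).
\end{equation}
Moreover, for all $Y\succeq0$, $\tau\in\R$, $u>0$ and $0<\theta<1$,
\begin{align}
F_m(Z+\tau Y)&\ge(1+\tau a(Y))\,F_m(Z),\label{eq:F1}\\
F_u(Z)&\le e^{(m-u)\alpha}F_m(Z),\label{eq:F2}\\
F_{\theta m}(\theta Z)&\ge\theta^ke^{(1-\theta)m\beta}F_m(Z).\label{eq:F3}
\end{align}
\end{lemma}

\begin{proof}
Admissibility is Lemma~\ref{lem:p}(b). Let $v\in\W$, and compare the logarithm of the objective at $w$ and at $w+\eta(v-w)$. Since $H$ is convex and $\Gamma$ is open,
$$
0\ge-\eta m\big(H(v)-H(w)\big)-\eta m\,a(G_v-G_w)+o(\eta),\qquad\eta\downarrow0 .
$$
Thus $w$ minimizes $H(v)+a(G_v)=\int[(1-\sqrt v)^2+v\,a(A)]\,d\nu$ over $\W$. At each $x$, the integrand has the unique minimizer $v=(1-h)^2$, with value $h$. Therefore $w=(1-h)^2$, $H(w)=\beta$, $a(G_w)=\alpha-\beta$, and
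\begin{equation}\label{eq:min}
H(v)+a(G_v)\ge\alpha\qquad\text{for all }v\in\W .
\end{equation}
Euler's identity $a(S)=k$ completes \eqref{eq:opt}.

The convex function $\tau\mapsto p_+(S+\tau Y)$ lies above its tangent $p(S)(1+\tau a(Y))$. Using the same $w$ in \eqref{eq:F} gives \eqref{eq:F1}.

If $Z-uG_v\in\Gamma$, concavity of $\log p$ and \eqref{eq:min} yield
\begin{align*}
\log p(Z-uG_v)-uH(v)&\le\log p(S)+m\,a(G_w)-u\big(a(G_v)+H(v)\big)\\
&\le\log p(S)-m\beta+(m-u)\alpha .
\end{align*}
Since $\log p(S)-m\beta=\log F_m(Z)$, this proves \eqref{eq:F2}. Finally, $F_{\theta m}(\theta Z)\ge e^{-\theta m\beta}p(\theta S)$, which is \eqref{eq:F3}.
\end{proof}

Increasing $m$ lowers the potential, and adding a sample raises it. The next lemma shows that samples arriving at unit rate compensate for the growth of $m$.

\begin{lemma}\label{lem:step}
Let $m>0$ and $Z\succ0$ be deterministic.

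\emph{(a)} For $x\sim\nu$,
$$
\int_0^\infty\E\left[\frac{F_m(Z)}{F_{m+u}(Z+A(x))}\right]e^{-u}\,du\le1 .
$$

\emph{(b)} Let $Y$ be a sum of independent copies of $A(x)$, the number of terms being an independent Poisson variable of mean $\tau>0$. Then
$$
\E\left[\frac{F_m(Z)}{F_{m+\tau}(Z+Y)}\right]\le e^{\tau^2/2}.
$$
\end{lemma}

\begin{proof}
(a) Let $g(u)=1/F_u(Z)$, and let $\alpha_u$ be associated with $(u,Z)$. By \eqref{eq:F2}, $\log g$ lies above a line of slope $\alpha_u\in[0,1)$ touching it at $u$. Hence $\log g$ is convex and Lipschitz, and $g'(u)=\alpha_ug(u)$ for almost every $u$. For such $u$, \eqref{eq:F1} and the identity $1/(1+a(A))=1-h$ give
$$
\E\big[1/F_u(Z+A(x))\big]\le(1-\alpha_u)g(u)=g(u)-g'(u).
$$
The claim follows because $\int_m^Me^{m-u}(g-g')\,du=g(m)-e^{m-M}g(M)\le g(m)$ for every $M>m$.

(b) Take $a$ and $\alpha$ associated with $(m+\tau,Z)$. By \eqref{eq:F1} and \eqref{eq:F2}, the ratio is at most $e^{\tau\alpha}/(1+a(Y))$. The sum $Y$ is nonempty with probability $1-e^{-\tau}$, and in that case it dominates its first term. The expectation is therefore at most
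$$
e^{\tau\alpha}\big(1-(1-e^{-\tau})\alpha\big)\le\exp\big(\alpha(\tau-1+e^{-\tau})\big)\le e^{\tau^2/2},
$$
as claimed.
\end{proof}

\section{Expected risk of statistical POD}\label{sec:risk}

We can now prove \eqref{eq:intro}. It follows from an estimate that is uniform over all subspaces, and so also applies to bases computed by an inexact SVD.

\begin{prop}\label{prop:main}
Let $N\ge1$, $0\le\ell<d$ and $\tr A\in L^2$. With the convention $0/0=0$,
\begin{equation}\label{eq:uniform}
\E\left[\sup_{P\in\Pl}\frac{\big(R(P)-R_N(P)\big)_+^2}{\|r_P\|_{L^2}^2}\right]\le\frac{4(\ell+1)}N .
\end{equation}
Consequently, with $\sigma^2=\E\|r_{P^\ell}\|_{L^2}^2$,
\begin{equation}\label{eq:main}
\E R(P^\ell)\le\E\sum_{j>\ell}\lambda_j+2\sigma\sqrt{\frac{\ell+1}N}
\le\sum_{j>\ell}\lambda_j^*+2\sigma\sqrt{\frac{\ell+1}N}.
\end{equation}
For $A=yy^\top$ one has $\sigma^2=\E\|y-P^\ell y\|_2^4$, where $y$ is independent of the sample.
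\end{prop}

\begin{proof}
Let $\gamma=k/N$, and denote the supremum in \eqref{eq:uniform} by $\Delta^2$. Since $R(P)\le\|r_P\|_{L^2}$, we have $\Delta\le1$, so we may assume $\gamma<1$ in proving \eqref{eq:uniform}.

For an integer $L\ge1$ let $A^L=A\,\mathbf 1\{\tr A\le L\}$, with loss $r_P^L$ and risk $R^L$. We apply Section~\ref{sec:pot} to $A^L$. Set
$$
Z=\frac IL+\sum_{i=1}^NA_i^L,\qquad
W=\frac1N\sum_{i=1}^N\int_0^\infty\frac{F_N(Z-A_i^L)}{F_{N+u}(Z)}\,e^{-u}\,du .
$$
The matrix $Z-A_i^L$ is positive definite and independent of $x_i$. Hence $\E W\le1$ by Lemma~\ref{lem:step}(a).

Now fix the sample, and take $w,a,h,\alpha,\beta$ associated with $(N,Z)$. By \eqref{eq:F1} with $\tau=-1$ and \eqref{eq:opt},
$$
\frac1N\sum_{i=1}^N\frac{F_N(Z-A_i^L)}{F_N(Z)}\ge1-\frac{a(Z)}N=1-\alpha+\beta-\gamma .
$$
By \eqref{eq:F2},
$$
\int_0^\infty\frac{F_N(Z)}{F_{N+u}(Z)}\,e^{-u}\,du\ge\int_0^\infty e^{(\alpha-1)u}\,du=\frac1{1-\alpha}.
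$$
The two left-hand sides are positive and their product is $W$, so
\begin{equation}\label{eq:W}
W-1\ge\frac{\beta-\gamma}{1-\alpha}.
\end{equation}

Next we claim that
\begin{equation}\label{eq:cubic}
\frac{\sqrt\gamma-\alpha}{1-\alpha}\,(\beta-\gamma)\le\frac34\int h^3\,d\nu .
\end{equation}
Because $\alpha^2\le\beta$, the left-hand side can be positive only if $\alpha<\sqrt\gamma$ and $\beta>\gamma$. In that case it is at most
$$
\sqrt\gamma\,(\beta-\gamma)\le\max_{z\ge0}z(\beta-z^2)=\frac2{3\sqrt3}\,\beta^{3/2},
$$
and $\beta^{3/2}\le\int h^3\,d\nu$ by Jensen's inequality. This proves \eqref{eq:cubic}.

By \eqref{eq:opt}, $\frac14(1-w)^2=h^2-h^3+\frac14h^4\le h^2-\frac34h^3$. Integrating, and using \eqref{eq:cubic} and \eqref{eq:W}, we obtain
\begin{equation}\label{eq:L2}
\frac14\|1-w\|_{L^2}^2-\gamma\le\beta-\gamma-\frac34\int h^3\,d\nu
\le\frac{1-\sqrt\gamma}{1-\alpha}\,(\beta-\gamma)\le(1-\sqrt\gamma)(W-1).
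\end{equation}

Admissibility of $w$ for $Z/N$ gives $\int wr_P^L\,d\nu\le R_N(P)+d/(LN)$ for all $P\in\Pl$. Since $r_P^L\le r_P$, the Cauchy--Schwarz inequality yields
$$
\Delta_L:=\sup_{P\in\Pl}\frac{\big(R^L(P)-R_N(P)-d/(LN)\big)_+}{\|r_P\|_{L^2}}\le\|1-w\|_{L^2}.
$$
Together with \eqref{eq:L2} and $\E W\le1$, this shows that $\E\Delta_L^2\le4\gamma$. As $L\to\infty$ we have $\Delta_L\uparrow\Delta$, and \eqref{eq:uniform} follows by monotone convergence.

Finally, $R(P^\ell)\le\sum_{j>\ell}\lambda_j+\Delta\,\|r_{P^\ell}\|_{L^2}$. Taking expectations and applying Cauchy--Schwarz gives the first inequality in \eqref{eq:main}. The second follows from $\E\min_PR_N(P)\le\min_PR(P)$.
\end{proof}

Thus the variance term is governed by the residual rather than by the state. To compare it with \eqref{eq:DKS} and \eqref{eq:RW}, we bound $\sigma$ in terms of the constants used there.

\begin{cor}\label{cor:compare}
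Let $A=yy^\top$, $\ell\ge1$, and $\mathrm{Var}[y_iy_j]\le C^2$ for all $i,j$. Then $\sigma^2\le3V\le3d^2C^2$.
\end{cor}

\begin{proof}
Let $Q=I-P^\ell$. Conditionally on the sample,
$$
\E_y\|Qy\|_2^4=\E_y\|Qyy^\top Q\|_F^2=\|QG^*Q\|_F^2+\E_y\|Q(yy^\top-G^*)Q\|_F^2\le\|QG^*Q\|_F^2+V .
$$
The matrix $A_1$ has rank at most $\ell$, so $\|QGQ\|_F\le\|G-A_1\|_F$ by the Eckart--Young theorem. Hence $\|QG^*Q\|_F\le\|G-A_1\|_F+\|G-G^*\|_F$. The two terms have second moments $(1-1/N)V$ and $V/N$, which gives $\E\|QG^*Q\|_F^2\le2V$. Lastly, $V=\sum_{i,j}\mathrm{Var}[y_iy_j]\le d^2C^2$.
\end{proof}

\begin{remark}
Even with this crude bound, the variance term in \eqref{eq:main} is at most $2dC\sqrt{3(\ell+1)/N}$, which is smaller than both variance terms in \eqref{eq:DKS} for $\ell\ge4$. For every $\ell\ge1$ it is at most $2\sqrt3\,\sqrt{2\ell V/N}$. Section~\ref{sec:ex1} shows that it can be smaller than \eqref{eq:RW} by an unbounded factor.
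\end{remark}

\section{Risk estimates without moment assumptions}\label{sec:exp}

\subsection{An exponential bound for the sampling defect}

For an unstable system with random inputs, even the existence of moments may be unknown. The sampling defect \eqref{eq:D} is defined regardless, and its moment generating function is controlled by that of a Gamma variable of shape $\ell+1$.

\begin{prop}\label{prop:exp}
For every law $\nu$, every measurable $A\succeq0$, and all $N\ge1$ and $0\le\ell<d$,
\begin{equation}\label{eq:mgf}
\E\,e^{sND}\le2(1-s)^{-(\ell+1)}-1,\qquad0<s<1 .
\end{equation}
In particular $\E D\le2(\ell+1)/N$, and for $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:tail}
\sqrt D\le\frac{\sqrt{\ell+1}+\sqrt{\log(2/\delta)}}{\sqrt N}.
\end{equation}
\end{prop}

\begin{proof}
Extend the sample to an infinite i.i.d.\ sequence, and let $\Pi$ be an independent Poisson process of unit rate. Put $\theta=1-s$. As before, apply Section~\ref{sec:pot} to $A^L=A\,\mathbf 1\{\tr A\le L\}$, and set
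$$
X_m=\frac{\theta I}L+\sum_{i\le\Pi(m)}A_i^L,\qquad Z=\frac IL+\sum_{i\le\Pi(N)}A_i^L .
$$
Divide $[\theta N,N]$ into $n$ intervals of length $\tau=sN/n$. The increments of $X_m$ are independent, so successive conditioning and Lemma~\ref{lem:step}(b) give
$$
\E\big[F_{\theta N}(X_{\theta N})/F_N(X_N)\big]\le e^{n\tau^2/2}.
$$
Let $n\to\infty$. Since $X_N\preceq Z$, the monotonicity in \eqref{eq:convex} yields
\begin{equation}\label{eq:forward}
\E\big[F_{\theta N}(X_{\theta N})/F_N(Z)\big]\le1 .
\end{equation}

We now bound the same expectation from below. Let $b_1,b_2,\dots$ be independent Bernoulli variables of mean $\theta$, independent of everything else, and let
$$
X'=\frac{\theta I}L+\sum_{i\le\Pi(N)}b_iA_i^L .
$$
Given $\Pi(N)$, the count $\Pi(\theta N)$ is binomial with parameter $\theta$. By exchangeability, $(X',Z)$ has the same law as $(X_{\theta N},Z)$. By \eqref{eq:convex}, $F_{\theta N}(X')$ is convex in each $b_i$ separately. Applying Jensen's inequality to one $b_i$ at a time gives $\E_bF_{\theta N}(X')\ge F_{\theta N}(\theta Z)$. Hence \eqref{eq:forward} implies
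$$
\E W_L\le\theta^{-k},\qquad\text{where}\quad W_L=\theta^{-k}\,\frac{F_{\theta N}(\theta Z)}{F_N(Z)} .
$$
If $w_L$ is the maximizer associated with $(N,Z)$, then $W_L\ge e^{sNH(w_L)}\ge1$ by \eqref{eq:F3}.

Fix an outcome with $\Pi(N)\le N$. Then $Z\preceq NG+I/L$, so admissibility gives
$$
\int w_L\,r_P^{L'}\,d\nu\le R_N(P)+\frac d{LN}\qquad\text{for all }P\in\Pl\text{ and }L'\le L .
$$
Choose a subsequence along which $H(w_L)$ tends to its lower limit and $w_L$ converges weakly to some $w\in\W$. Letting $L\to\infty$ and then $L'\to\infty$ shows that $w$ is admissible for $G$ with the untruncated loss. Thus $D\le H(w)\le\liminf_LH(w_L)$. For every outcome we therefore have
$$
\big(e^{sND}-1\big)\,\mathbf 1\{\Pi(N)\le N\}\le\liminf_{L\to\infty}\,(W_L-1).
$$
The two factors on the left are independent, and $\Prob(\Pi(N)\le N)\ge1/2$ for integer $N$ \cite{Teicher}. Fatou's lemma now gives \eqref{eq:mgf}.

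The bound on $\E D$ follows from $sND\le e^{sND}-1$ by letting $s\downarrow0$. For the tail, let $z=\log(2/\delta)$, and choose $s$ so that $v:=s/(1-s)=\sqrt{2z/k}$. Then $-\log(1-s)\le s(1+v/2)$ and $s(k+\sqrt{2kz}+z)=sk(1+v/2)+z$. By Markov's inequality,
$$
\Prob\big(ND>k+\sqrt{2kz}+z\big)\le2e^{-z}=\delta .
$$
This implies \eqref{eq:tail}, since $k+\sqrt{2kz}+z\le(\sqrt k+\sqrt z)^2$.
\end{proof}

\subsection{Error indicators from the singular values}

One weight serves all subspaces, so the single event \eqref{eq:tail} yields error estimates for whatever integrability the system has. For the POD basis, $R_N(P^\ell)=\sum_{j>\ell}\lambda_j$ is available from the SVD.

\begin{cor}\label{cor:ind}
For every sample and every $P\in\Pl$,
\begin{align}
\nu(r_P>\tau)&\le\Big(\sqrt{R_N(P)/\tau}+\sqrt D\Big)^2,&&\tau>0,\label{eq:c1}\\
R(P)&\le R_N(P)+(4D)^{1-1/q}\,\|r_P\|_{L^q},&&1<q\le2,\ r_P\in L^q,\label{eq:c2}\\
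\sqrt{R(P)}&\le\sqrt{R_N(P)}+\Big(BD+\int(r_P-B)_+\,d\nu\Big)^{1/2},&&B\ge0.\label{eq:c3}
\end{align}
\end{cor}

\begin{proof}
Let $w$ attain \eqref{eq:D}. For measurable $f\ge0$, the triangle inequality gives
$$
\|f\|_{L^2}\le\|\sqrt w\,f\|_{L^2}+\|(1-\sqrt w)f\|_{L^2}.
$$
Taking $f=\mathbf 1\{r_P>\tau\}\le\sqrt{r_P/\tau}$ gives \eqref{eq:c1}. Taking $f=\sqrt{r_P}$ and using $r_P\le B+(r_P-B)_+$ gives \eqref{eq:c3}. For \eqref{eq:c2}, apply H\"older's inequality to $R(P)-R_N(P)\le\int(1-w)r_P\,d\nu$. The conjugate exponent satisfies $q'\ge2$, so $\int(1-w)^{q'}d\nu\le\int(1-w)^2d\nu\le4D$.
\end{proof}

\begin{remark}
Estimates \eqref{eq:tail} and \eqref{eq:c1} contain no property of the system. For example, let $\ell=20$ and $N=2000$. With probability at least $0.95$, at most $6.1\%$ of unseen snapshots have a projection error larger than ten times the root mean square training error. If $\ell$ is chosen from the singular values, as in \cite{DKS}, replace $\delta$ by $\delta/((\ell+1)(\ell+2))$. A union bound then makes \eqref{eq:tail} valid for all $\ell$ simultaneously.
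\end{remark}

\begin{remark}
Since $r_P\le\|y\|_2^2$ for $A=yy^\top$, \eqref{eq:c3} and Minkowski's inequality give an a priori estimate that needs only second moments:
$$
\big(\E\|y-P^\ell y\|_2^2\big)^{1/2}\le\Big(\sum_{j>\ell}\lambda_j^*\Big)^{1/2}
+\inf_{B\ge0}\Big(\frac{2B(\ell+1)}N+\E\big(\|y\|_2^2-B\big)_+\Big)^{1/2}.
$$
\end{remark}

\begin{remark}
Suppose that $\|v^\top Av\|_{L^2}\le\kappa\,v^\top G^*v<\infty$ for all $v\in\R^d$. Summing over an orthonormal basis of the range of $I-P$ gives $\|r_P\|_{L^2}\le\kappa R(P)$, and \eqref{eq:c2} becomes $(1-2\kappa\sqrt D)R(P)\le R_N(P)$. Hence $R(P^\ell)\le2\sum_{j>\ell}\lambda_j$ with probability at least $1-\delta$ as soon as
$$
N\ge16\kappa^2\big(\sqrt{\ell+1}+\sqrt{\log(2/\delta)}\big)^2 .
$$
This holds for every spectrum, including the exponentially decaying one from the introduction.
\end{remark}

\section{Two extremal examples}\label{sec:ex}

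Both examples have $A=yy^\top$ and finite moments of all orders. They fit the setting of \cite{DKS}, for instance as systems that remain at a random initial state.

\subsection{Optimality of the constant in the expected risk}\label{sec:ex1}

In the first example, sampling noise makes POD discard a few of the most energetic directions.

\begin{prop}\label{prop:sharp1}
For every $c<2$ there are $d$, $\ell$, $N$ and a law of $y$ such that
$$
\E R(P^\ell)>\sum_{j>\ell}\lambda_j^*+c\,\sigma\sqrt{\frac{\ell+1}N}.
$$
\end{prop}

\begin{proof}
Fix an integer $q\ge1$ and $0<\gamma<1/2$, and put $b=(1-\sqrt\gamma)^2<1-\gamma$. Let $\ell=\lfloor\gamma N\rfloor$ and $d=\ell+q$. With probability $1-\gamma$ let $y=(g,0)$, where $g\sim\mathcal N(0,I_\ell)$. For each $j=1,\dots,q$, with probability $\gamma/q$ let $y=\sqrt{bq/\gamma}\,e_{\ell+j}$. Then
$$
G^*=\mathrm{diag}\big((1-\gamma)I_\ell,\ bI_q\big),\qquad\sum_{j>\ell}\lambda_j^*=qb .
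$$
The matrix $G$ is block diagonal too, and its second block tends to $bI_q$ in probability as $N\to\infty$.

The Marchenko--Pastur theorem \cite{MP} states that, for $n$ standard Gaussian vectors in $\R^\ell$ with $\ell/n\to\rho\in(0,1)$, the eigenvalue distribution of the empirical Gramian converges in probability to a law with support $[(1-\sqrt\rho)^2,(1+\sqrt\rho)^2]$. Here the number $n$ of Gaussian samples satisfies $n/N\to1-\gamma$. The limiting spectrum of the first block of $G$ therefore starts at $(\sqrt{1-\gamma}-\sqrt\gamma)^2<b$.

With probability tending to one, the first block thus has at least $q$ eigenvalues below the spectrum of the second. On this event $I-P^\ell$ projects onto a $q$-dimensional subspace of $\R^\ell\times\{0\}$, and
$$
R(P^\ell)=(1-\gamma)q,\qquad\|r_{P^\ell}\|_{L^2}^2=(1-\gamma)q(q+2).
$$
For every $P\in\Pl$ we have $R(P)^2\le\|r_P\|_{L^2}^2\le q(q+2)+q^2/\gamma$, so the expectations converge to the same values. It follows that
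$$
\lim_{N\to\infty}\frac{\E R(P^\ell)-\sum_{j>\ell}\lambda_j^*}{\sigma\sqrt{(\ell+1)/N}}
=\frac{2(1-\sqrt\gamma)}{\sqrt{1-\gamma}}\,\sqrt{\frac q{q+2}} .
$$
This exceeds $c$ if $\gamma$ is small and $q$ is large.
\end{proof}

In this example $V\ge(1-\gamma)\ell(\ell-1)$, and the spectral gap does not depend on $N$. Both terms in \eqref{eq:RW}, and the variance terms in \eqref{eq:DKS}, therefore grow at least linearly in $N$. The variance term in \eqref{eq:main} stays bounded, and nearly equals the true excess risk when $\gamma$ is small and $q$ is large.

\subsection{Optimality of the exponential bound}

In the second example the amplitudes vary over many scales, as they do for a system with a random growth rate.

\begin{prop}\label{prop:sharp2}
Fix $0\le\ell<d$. Taking suprema over all laws of bounded random vectors $y\in\R^d$,
$$
\sup\E D\ge\frac{\ell+1}{N+1}\quad(N>\ell),\qquad
\liminf_{N\to\infty}\ \sup\E\,e^{sND}\ge(1-s)^{-(\ell+1)}\quad(0<s<1).
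$$
\end{prop}

\begin{proof}
Let $x=(\zeta,\omega)$ be uniform on the product of $[0,1]$ and the unit sphere of $\R^d$, and let $y=K^{\zeta/2}\omega$ with $K>1$. Fix the sample. Let $\zeta_*$ be the $(\ell+1)$th largest of $\zeta_1,\dots,\zeta_N$, and choose $P\in\Pl$ whose range contains the directions of the $\ell$ largest snapshots. Then $R_N(P)\le K^{\zeta_*}$.

For $\eta>0$, we have $r_P>\eta K^{\zeta_*+\eta}$ on the set $E_\eta=\{\zeta>\zeta_*+\eta,\ \|\omega-P\omega\|_2^2>\eta\}$. By \eqref{eq:c1},
$$
\sqrt D\ge\sqrt{\nu(E_\eta)}-(\eta K^\eta)^{-1/2}.
$$
Letting $K\to\infty$ and then $\eta\downarrow0$ gives $\liminf_{K\to\infty}D\ge1-\zeta_*$.

The variable $1-\zeta_*$ has the Beta$(\ell+1,N-\ell)$ law, with mean $(\ell+1)/(N+1)$. As $N\to\infty$, $N(1-\zeta_*)$ converges in law to a Gamma variable of shape $\ell+1$, whose moment generating function is $(1-s)^{-(\ell+1)}$. Both claims follow from Fatou's lemma.
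\end{proof}

Hence neither the exponent $\ell+1$ nor the range $s<1$ in \eqref{eq:mgf} can be improved, and for large $N$ the bound is within a factor of two of the worst case.

\section*{Concluding remarks}

We have shown that the sampling error of statistical POD is controlled by the basis size and by the residual of the computed basis, with an optimal constant. The state dimension, the spectral gap and the energy of the retained modes do not appear in the estimate. An exponential version holds for every distribution of snapshots or trajectories, and turns the truncated singular values into a guarantee for unseen states.

Our results concern the projection error; transferring them to the cost of the reduced feedback law would require a stability analysis of the closed loop. It also remains open whether the lower bound $(\ell+1)/(N+1)$ in Proposition~\ref{prop:sharp2} is the exact worst-case value of $\E D$, and whether similar estimates hold for adaptively chosen parameters.

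\end{document}
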